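\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\C}{\mathcal C}
\newcommand{\bs}{\beta^*}
\newcommand{\bh}{\widehat\beta}
\newcommand{\bt}{\widetilde\beta}
\newcommand{\bo}{\widehat\beta^{\mathcal O}}
\newcommand{\zh}{\widehat z}
\newcommand{\ab}{\bar\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}

\title{Uniqueness without dual feasibility:\\ Stationary points of nonconvex regularized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
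\maketitle

\begin{abstract}
Loh and Wainwright proved that a nonconvex regularized $M$-estimator has a unique stationary point when a primal-dual witness is strictly dual feasible. Verifying this hypothesis calls for incoherence or a lower bound on the signal. We remove it for least squares, errors-in-variables regression and generalized linear models with Gaussian covariates. Under a population curvature condition, the stationary point is unique with probability $1-Ce^{-cn}$, for constraint radii up to the optimal order $\sqrt{n/\log p}$. The result needs no sparsity, no lower bound on the regularization parameter, and no upper bound on the spectrum of the covariance. It follows from a principle valid for every weakly convex regularizer: if all stationary points have small prediction error, then there is only one. For general losses, we give a deterministic theorem that tolerates violations of dual feasibility. Under restricted smoothness, it yields uniqueness and bounds the number of false positives. An example shows that restricted strong convexity alone does not imply uniqueness.
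\end{abstract}

\section{Introduction}

Concave penalties such as SCAD \cite{FL01} and MCP \cite{Zha10} avoid the shrinkage that the Lasso imposes on large coefficients. When $p>n$, they also make the objective nonconvex. The same happens when least squares is corrected for measurement error \cite{LW12}. An algorithm can then be expected to return only a stationary point, and the estimate may depend on the algorithm and its initialization.

Two kinds of guarantee address this difficulty. The first says that all stationary points are close to the true vector \cite{LW15,EG19}. The second says that there is only one. The main theorem of Loh and Wainwright \cite{LW17} is of the second kind. It assumes restricted strong convexity (RSC), a sparse target, a sufficiently large regularization parameter, and strict dual feasibility of a primal-dual witness. The last hypothesis forces the solution to have no false positives. It is verified in \cite{LW17} under incoherence, or under a lower bound on every nonzero coefficient. On a correlated design, a single weak coefficient can make it fail, and the theorem is then silent.

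Does uniqueness really depend on perfect selection? Our main contribution is to show that, for Gaussian covariates, it does not. With exponentially high probability, a guarantee of the first kind implies one of the second kind (Theorem~\ref{thm:main}). Of the conditions on the target and the tuning parameters in \cite{LW17}, essentially only two upper bounds survive. The regularizer may be any weakly convex function, and the constraint set any compact convex set. Our second contribution is a deterministic extension of the witness argument to infeasible dual vectors (Theorem~\ref{thm:det}).

Earlier proofs of uniqueness that avoid a witness go through sparsity. Zhang and Zhang \cite{ZZ12} and Wang, Liu and Zhang \cite{WLZ14} obtain uniqueness among \emph{sparse} local solutions. Closest to our conclusion, Mei, Bai and Montanari \cite{MBM18} prove uniqueness for certain $\ell_1$-penalized nonconvex losses. They use a $k$-sparse target, sub-Gaussian covariates with bounded spectrum, a penalty above the noise level, and $n\gtrsim k\log^2p$. Theorem~\ref{thm:det}(b) adapts the support-counting argument of this literature. Feng and Zhang \cite{FZ19} dispense with upper eigenvalues for error bounds, and for selection under a signal strength condition. Support counting does not reach the setting of Theorem~\ref{thm:main}, where nothing confines the supports to the $O(n/\log p)$ coordinates on which RSC gives curvature.

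We instead bound the expected number of stationary points of negative index, using the Kac--Rice method \cite{AW09} and Robinson's normal map \cite{Rob92}. Kac--Rice counts have been applied to smooth empirical risks when $p$ is proportional to $n$ \cite{MBB20,AMS25}, and to the local convexity of free energies \cite{CFM23}. Here $p$ may be exponentially large and the regularizer is nonsmooth and unspecified, so we do not evaluate the Kac--Rice integral. We dominate it by the corresponding integral for a convex problem, which is at most one. A related phenomenon for the Lasso, that Gaussian noise limits the degrees of freedom without an upper eigenvalue condition, appears in Bellec and Zhang \cite{BZ21}.

Section~\ref{sec:setup} describes the estimators and the models. Section~\ref{sec:main} states the theorems and their consequences, and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

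\paragraph{Notation:}
Throughout, $p\ge3$. We write $\|v\|_\Sigma^2=v^T\Sigma v$, $\|\cdot\|_{\rm op}$ for the spectral norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $t_\pm=\max\{\pm t,0\}$. The volume of a Euclidean ball of radius $\eta$ in $\R^d$ is $\vol_d(\eta)$. The positive constants $c,C$ may change from line to line.

\section{Problem formulation}\label{sec:setup}

\subsection{Regularized $M$-estimators}

For a nonempty compact convex set $\C\subset\R^p$, a continuously differentiable loss $\Ln$, and a regularizer $\rho$, consider
\begin{equation}\label{eq:prog}
\min_{\beta\in\C}\ \{\Ln(\beta)+\rho(\beta)\}.
\end{equation}
A point $\bt\in\C$ is \emph{stationary} if
\[
\ip{\nabla\Ln(\bt)}{\beta-\bt}+\rho'(\bt;\beta-\bt)\ge0\qquad\text{for all }\beta\in\C,
\]
where $\rho'(\cdot\,;\cdot)$ is the directional derivative. Every local minimizer is stationary, so a unique stationary point is the global minimizer. The target is $\bs$, with support $S$ of size $k$.

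\subsection{Class of regularizers}

A function $\rho:\R^p\to\R$ is \emph{$\mu$-weakly convex}, for $\mu\ge0$, if $\rho+\frac\mu2\|\cdot\|_2^2$ is convex. This class contains the $\mu$-amenable regularizers $\sum_j\rho_\lambda(\beta_j)$ of \cite{LW17}. About these we use only that $\rho_\lambda$ is even, $\mu$-weakly convex, differentiable away from zero, and satisfies
\begin{equation}\label{eq:amen}
(\lambda-\mu t)_+\le\rho_\lambda'(t)\le\lambda\qquad(t>0).
\end{equation}
The regularizer is $(\mu,\gamma)$-amenable if also $\rho_\lambda'(t)=0$ for $t\ge\gamma\lambda$. SCAD and MCP are examples; for MCP, $\rho'_\lambda(t)=(\lambda-\mu t)_+$ and $\gamma=1/\mu$. The \emph{standard program} is \eqref{eq:prog} with a $\mu$-amenable regularizer and $\C=\{\|\beta\|_1\le R\}$.

\subsection{Loss functions and curvature}

Fix $K\ge1$. In the following two models the pairs $(x_i,y_i)$ are i.i.d., $x_i\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $X$ has rows $x_i^T$.

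\paragraph{(L) Linear regression, with or without corrupted covariates:}
Here $y_i=\ip{x_i^0}{\bs}+\epsilon_i$ and $x_i=x_i^0+w_i$. The variables $x_i^0\sim N(0,\Sigma_0)$, $w_i\sim N(0,\Sigma_w)$ and $\epsilon_i$ are independent. We assume $\E\epsilon_i=0$, $\sigma^2=\E\epsilon_i^2\ge1/K$, $\|\epsilon_i\|_{\psi_2}\le K$ and $\beta^{*T}\Sigma_w\bs\le K$. If $\Sigma_w\ne0$, we take $\epsilon_i$ Gaussian. Set
\[
\Ln(\beta)=\frac{\|y-X\beta\|_2^2}{2n}-\frac12\beta^T\Sigma_w\beta,\qquad
Q^*=\Sigma_0-\frac{\Sigma_w\bs\beta^{*T}\Sigma_w}{\sigma^2+\beta^{*T}\Sigma_w\bs}.
\]
Ordinary least squares is the case $\Sigma_w=0$, for which $Q^*=\Sigma$.

\paragraph{(G) Generalized linear models:}
Given $x_i$, the response has density $\exp\{yt-\psi(t)\}$ with respect to a fixed measure, where $t=\ip{x_i}{\bs}$. We assume $0<\psi''\le K$ and $|\psi'''|\le K$ on $\R$, and $\|\bs\|_\Sigma\le K$. Logistic regression is an example. Set $\Sigma_w=0$ and
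\[
\Ln(\beta)=\frac1n\sum_{i=1}^n\{\psi(x_i^T\beta)-y_ix_i^T\beta\},\qquad
Q^*=\E[\psi''(x_1^T\bs)x_1x_1^T].
\]

\paragraph{General losses:}
For the deterministic result we use the RSC condition of \cite{LW17}. It requires, for $\beta,\beta+\Delta\in\C$,
\begin{equation}\label{eq:rsc}
\ip{\nabla\Ln(\beta+\Delta)-\nabla\Ln(\beta)}{\Delta}\ge
\begin{cases}
\alpha_1\|\Delta\|_2^2-\tau_1\frac{\log p}{n}\|\Delta\|_1^2,&\|\Delta\|_2\le1,\\[2pt]
\alpha_2\|\Delta\|_2-\tau_2\sqrt{\frac{\log p}n}\|\Delta\|_1,&\|\Delta\|_2\ge1,
\end{cases}
\end{equation}
with positive constants. When $\mu<\alpha_1$, put
\[
\ab=\alpha_1-\mu,\qquad\tau=\frac{\tau_1\log p}{n},\qquad m=\frac{\ab}{\tau},\qquad
\|v\|_\star=\|v\|_2+\frac{\|v\|_1}{\sqrt m}.
\]
The loss is \emph{restricted smooth} with constant $M\ge\alpha_1$ if
\begin{equation}\label{eq:rsm}
|\ip{\nabla\Ln(\beta)-\nabla\Ln(\beta')}{v}|\le M\|\beta-\beta'\|_\star\|v\|_\star
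\qquad(\beta,\beta'\in\C,\ v\in\R^p).
\end{equation}

\subsection{The primal-dual witness}

Let $\bh$ minimize the standard program over vectors supported on $S$, and put $\zh_j=-\nabla_j\Ln(\bh)/\lambda$ for $j\notin S$. Theorem~1 of \cite{LW17} concludes that $\bh$ is the only stationary point. Its principal hypotheses are RSC with $\mu<\alpha_1$, the bounds
\[
n\gtrsim k\log p,\qquad\lambda\ge2\|\nabla\Ln(\bs)\|_\infty,\qquad
2\|\bs\|_1\le R\lesssim\min\Big\{\frac1\lambda,\sqrt{\frac n{\log p}}\Big\},
\]
and strict dual feasibility: $\|\zh_{S^c}\|_\infty\le1-\delta$ for some $\delta\in[4R\tau/\lambda,1]$. We measure the failure of this last condition by
\[
V_\delta=\Big(\sum_{j\notin S}(|\zh_j|-1+\delta)_+^2\Big)^{1/2}.
\]

\section{Main statistical results and consequences}\label{sec:main}

\subsection{Main results}

In the first theorem, $\rho$ and $\C$ are nonrandom. The constants depend only on $(K,\kappa)$, and on $\psi$ in model (G).

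\begin{theorem}[Uniqueness without a witness]\label{thm:main}
Consider model (L) or (G). Let $\rho$ be $\mu$-weakly convex, and suppose that for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:curv}
Q^*\succeq\mu I+\kappa\Sigma.
\end{equation}
There are constants $c_0,c,C>0$ such that, if $n\ge C\log p$, the following statements hold with probability at least $1-Ce^{-cn}$.
\begin{enumerate}
\item[(a)] If every stationary point $\bt$ of \eqref{eq:prog} satisfies
\begin{equation}\label{eq:acc}
\|\bt-\bs\|_\Sigma+\frac{\|X(\bt-\bs)\|_2}{\sqrt n}\le c_0,
\end{equation}
then there is exactly one stationary point.
\item[(b)] There is exactly one stationary point if $\bs\in\C$ and
\begin{equation}\label{eq:width}
\E\sup_{\beta\in\C}|\ip{x_1}{\beta-\bs}|\le c\sqrt n,\qquad
\sup_{\beta\in\C}\rho'(\beta;\bs-\beta)\le c.
\end{equation}
\item[(c)] In particular, when $\max_j\Sigma_{jj}\le K$, the standard program has exactly one stationary point if
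\begin{equation}\label{eq:std}
\|\bs\|_1\le R\le c\sqrt{\frac n{\log p}},\qquad\lambda\|\bs\|_1\le c.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Remark:}
Part (c) drops strict dual feasibility, sparsity, and the lower bound on $\lambda$. Even $\lambda=0$ is allowed. If $\bs$ is $k$-sparse with $\|\bs\|_2\lesssim1$ and $\lambda\lesssim\sqrt{\log p/n}$, then \eqref{eq:std} can be met as soon as $n\gtrsim k\log p$. The largest eigenvalue of $\Sigma$ may be of order $p$, as it is for the constant correlation designs simulated in \cite{LW17}. Parts (a) and (b) also cover nonseparable penalties, such as group and spectral versions of SCAD and MCP. By a union bound, the theorem holds simultaneously over any fixed grid of $e^{cn/2}$ admissible tuning values.

\medskip
The second theorem makes no distributional assumption.

\begin{theorem}[An infeasible witness]\label{thm:det}
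Consider the standard program with $k\ge1$ and $\lambda>0$. Suppose that \eqref{eq:rsc} holds with $\mu<\alpha_1$, and that
\begin{equation}\label{eq:tune}
\begin{gathered}
2\|\nabla\Ln(\bs)\|_\infty\le\lambda\le\frac{\ab}{6\sqrt k},\\
\|\bs\|_1+\frac{3k\lambda}{\ab}<R\le\min\Big\{\frac{\alpha_2}{8\lambda},\ \frac{\alpha_2}{4\tau_2}\sqrt{\frac n{\log p}},\ \frac\lambda{4\tau}\Big\}.
\end{gathered}
\end{equation}
Let $\delta\in[4R\tau/\lambda,1]$.
\begin{enumerate}
\item[(a)] Every stationary point satisfies $\|\bt-\bh\|_2\le2\lambda V_\delta/\ab$.
\item[(b)] If also \eqref{eq:rsm} holds and $n\ge10^4\,\tau_1M^2\ab^{-3}\,k\log p$, then the stationary point $\bt$ is unique, whatever the value of $\zh$. Moreover,
\[
|\supp(\bt)\setminus S|\le\Big(\frac{11MV_\delta}{\ab\delta}\Big)^2,
\]
and $\bt=\bh$ if and only if $\|\zh_{S^c}\|_\infty\le1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:det}.

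\paragraph{Remark:}
The case $V_\delta=0$ of part (a) is Theorem~1 of \cite{LW17} on the $\ell_1$-ball, up to the constants in the tuning conditions. For the losses in (L) and (G), condition \eqref{eq:rsm} follows by Cauchy--Schwarz if $\|\Sigma_w\|_{\rm op}\lesssim1$ and $\|Xv\|_2\lesssim\sqrt n\|v\|_\star$ for all $v$. The latter bound is the usual upper restricted eigenvalue condition. It holds with high probability for sub-Gaussian covariates with a bounded parameter \cite{LW12}.

\medskip
The next result shows that Theorem~\ref{thm:det}(b) needs a hypothesis beyond RSC. It also shows that, for isotropic least squares, Theorem~\ref{thm:main} has the exact threshold for $\mu$ and the right order for $R$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] There are fixed-design least squares problems with the MCP, bounded normalized columns, $k=1$ and $n/\log p$ arbitrarily large, which have more than one stationary point although \eqref{eq:rsc} and \eqref{eq:tune} hold with $\alpha_1=\alpha_2=\tau_1=\tau_2=1$ and $\mu=1/2$.
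\end{enumerate}
In the next two statements, take model (L) with $\Sigma=I$, $\Sigma_w=0$ and $\log p=o(n)$.
\begin{enumerate}
\item[(b)] For the MCP with any fixed $\mu>1$ and $\lambda>0$, and $R=2\lambda$, there is a $1$-sparse $\bs$ with $\|\bs\|_1\le\lambda$ for which uniqueness fails with probability tending to one.
\item[(c)] If $\bs=0$, $\rho=0$, $p\ge n^2$ and $R\ge C\sqrt{n/\log p}$, then uniqueness fails with probability tending to one.
\end{enumerate}
\end{proposition}

\subsection{Ordinary least squares and support recovery}

Once uniqueness is known, a candidate need only be stationary in order to be the estimator, and no dual margin is required. We apply this to the oracle estimator $\bo$, the least squares fit on $S$. Write
\[
\nu=\max_{j\notin S}\operatorname{Var}(x_{1j}\mid x_{1S}),\qquad
\omega=\max_{j\in S}\,[(\Sigma_{SS})^{-1}]_{jj}.
\]

\begin{corollary}\label{cor:ols}
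Take model (L) with $\Sigma_w=0$, Gaussian noise, $\max_j\Sigma_{jj}\le K$, $n\ge C\log p$ and $1\le k\le n/2$. Let $\rho_\lambda$ be $(\mu,\gamma)$-amenable with $\mu\le(1-\kappa)\lambda_{\min}(\Sigma)$. Assume \eqref{eq:std} and $R\ge2\|\bs\|_1$. Suppose that, for some $\eta\in(0,1)$ and $t>0$,
\[
\lambda\ge(1+\eta)\sigma\sqrt{\frac{2\nu(\log p+t)}n},\qquad
\min_{j\in S}|\bs_j|\ge\gamma\lambda+(1+\eta)\sigma\sqrt{\frac{2\omega(\log k+t)}{n-k}}.
\]
Then, with probability at least $1-2e^{-t}-Cke^{-c\eta^2n}$, the only stationary point is $\bo$, it has the signs of $\bs$, and
\[
\|\bo-\bs\|_\infty\le(1+\eta)\sigma\sqrt{\frac{2\omega(\log k+t)}{n-k}}.
\]
\end{corollary}

Unlike Corollary~1(b) of \cite{LW17}, this involves no $\ell_\infty$-operator norm of the inverse Gram matrix. It also permits $\lambda<\|\nabla\Ln(\bs)\|_\infty$. For $\Sigma=I$ and the MCP with $\gamma$ close to one, the required signal is close to $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$. Proposition~\ref{prop:sharp} and Corollary~\ref{cor:ols} are proved in Appendix~\ref{app:rest}.

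\section{Discussion}\label{sec:disc}

For Gaussian covariates, uniqueness is a consequence of accuracy and does not depend on correct selection. On the event of Theorem~\ref{thm:main}(b) or (c), any algorithm with feasible iterates and stationary limit points converges to the exact global minimizer from every start. Composite gradient descent with a small step size is one such algorithm.

Some limits remain. Theorem~\ref{thm:main} uses Gaussian covariates in an essential way. For other designs we remove dual feasibility only under the sparsity and smoothness assumptions of Theorem~\ref{thm:det}. With corrupted covariates, \eqref{eq:curv} includes a rank-one correction to $\Sigma_0$, and we have not shown that it is necessary. The constants are not optimized, and the graphical Lasso is not treated.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We give the main argument first and then prove four lemmas. In this appendix, $\delta>0$ is a small accuracy level, chosen at the end of the proof of part (a). Until then, constants do not depend on it.

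\subsection{A common form for the two models}

Put $\theta=\Sigma^{1/2}(\beta-\bs)$, and replace $x_i$ by $\Sigma^{-1/2}x_i$, so that $x_i\sim N(0,I)$. In model (L), rename $\epsilon_i-w_i^T\bs$ as $y_i$, and set $b=0$ and $\varphi(t,y)=t-y$. In model (G), set $b=\Sigma^{1/2}\bs$ and $\varphi(t,y)=\psi'(t)-y$. Define
\[
r_i(\theta)=\varphi(\ip{x_i}{b+\theta},y_i),\qquad g(\theta)=\frac{X^Tr(\theta)}n,\qquad g^*=\E g(0),
\]
and $A=\Sigma^{-1/2}(\Sigma_w+\mu I)\Sigma^{-1/2}$. Let $h(\theta)=\rho(\beta)+\frac\mu2\|\beta-\bs\|_2^2$ for $\beta\in\C$, and $h=+\infty$ otherwise. This is a closed convex function with compact domain. Since $\E\nabla\Ln(\bs)=0$, stationarity is equivalent to
\begin{equation}\label{eq:incl}
0\in g(\theta)-g^*-A\theta+\partial h(\theta).
\end{equation}
Write $\varphi'=\partial\varphi/\partial t$, $r^*=\varphi(\ip xb,y)$ and $d^*=\varphi'(\ip xb,y)$. Both models have the following properties.

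\begin{enumerate}
\item[(F1)] There is a unit vector $e$ with $b,g^*\in\R e$ such that, for $U=\ip xe$, the pair $(U,y)$ is independent of $x-Ue$. Given $y$, the variable $U$ has a density bounded by $C$.
\item[(F2)] We have $0\le\varphi'\le K$, and $\varphi'$ is $K$-Lipschitz in $t$. Also $\|r^*\|_{\psi_2}\le C$ and $\E[d^*r^{*2}]\ge c$.
\item[(F3)] We have $0\preceq A\preceq KI$, and $\E[d^*(\ip xv+ar^*)^2]\ge v^TAv+\kappa\|v\|_2^2$ for all $v\in\R^p$ and $a\in\R$.
\item[(F4)] For some constant $t_0>0$, $\Prob\{|\varphi(0,y)|\ge4Kt_0,\ |\ip xb|\le t_0/2\}\ge c$.
\end{enumerate}

For (F1), any $e$ works when $x$ and $y$ are independent. Otherwise, in model (L) the pair is jointly Gaussian. Take $e$ parallel to $\E[xy]$; then $\operatorname{Var}(U\mid y)\ge\sigma^2/(\sigma^2+K)$. In model (G), take $e$ parallel to $b$. The negative log density of $U$ given $y$ has second derivative in $[1,1+K^3]$, which bounds the density.

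For (F2), note that in model (G) the variable $r^*$ is conditionally centered with variance $d^*$, and is sub-Gaussian because $\psi''\le K$. For (F3), minimizing the expectation over $a$ gives the quadratic form of $\Sigma^{-1/2}(Q^*+\Sigma_w)\Sigma^{-1/2}$. This matrix is at most $KI$, and \eqref{eq:curv} gives the lower bound. Finally, on $|\ip xb|\le1$, the conditional second moment of $\varphi(0,y)$ given $\ip xb$ is bounded below and its fourth moment is bounded above. The Paley--Zygmund inequality and $\|b\|_2\le K$ give (F4).

\subsection{Main part of proof}

\paragraph{The normal map.}
Let $\theta(u)=\arg\min_\theta\{h(\theta)+\frac12\|\theta-u\|_2^2\}$. This map is $1$-Lipschitz and is the gradient of a convex function. Its derivative $P=P(u)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$. Put
\[
w(u)=A\theta(u)+\theta(u)-u,\qquad\Phi(u)=g(\theta(u))-g^*-w(u).
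\]
The maps $\theta$, $P$ and $w$ are nonrandom. Since $u\mapsto(\theta(u),u-\theta(u))$ is a bijection onto the graph of $\partial h$, the zeros of $\Phi$ correspond bijectively to the solutions of \eqref{eq:incl}. The map $\Phi$ is Lipschitz and $\Phi(u)-u$ is bounded, so its Brouwer degree on a large ball is one. With $H=\nabla g(\theta(u))$,
\begin{equation}\label{eq:B}
\det\Phi'(u)=\det B,\qquad B=I-P+P^{1/2}(H-A)P^{1/2}.
\end{equation}
Call $u$ \emph{regular} if $P(u)$ exists and this determinant is nonzero. A regular zero is isolated, and its local degree is the sign of the determinant.

We compare $\Phi$ with the nonrandom map
\[
\Psi(u)=\Lambda\theta(u)-w(u)=(\Lambda I-A)\theta(u)+u-\theta(u),\qquad\Lambda=K+e^{3K+1}.
\]
If $\Psi(u)=\Psi(u')$, take the inner product of the difference with $\theta(u)-\theta(u')$. Monotonicity of $\partial h$ gives $\theta(u)=\theta(u')$, and then $u=u'$. So $\Psi$ is injective. If $\pi_j\in[0,1]$ are the eigenvalues of $P$, then
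\[
\det\Psi'(u)\ge\prod_j\{1+(e^{3K+1}-1)\pi_j\}\ge e^{(3K+1)\tr P}.
\]
Let $f_s$ be the $N(0,s^2I_p)$ density. The area formula gives, for every $s>0$,
\begin{equation}\label{eq:mass}
\int_{\R^p}f_s(\Psi(u))\,e^{(3K+1)\tr P(u)}\,du\le1.
\end{equation}

\paragraph{A typical event.}
Let $\mathcal E$ be the event that
\[
c\sqrt n\le\|r(0)\|_2\le C\sqrt n,\quad\|Xe\|_2\le2\sqrt n,\quad
\|X\|_{\rm op}\le3\sqrt{n+p},\quad|\ip{g(0)-g^*}e|\le\delta,
\]
and that at least $cn$ observations satisfy the event in (F4). Bernstein's inequality and Gaussian concentration give $\Prob(\mathcal E^c)\le Ce^{-c\delta^2n}$.

Call $\theta$ \emph{accurate} if $\|\theta\|_2<\delta$ and $\|X\theta\|_2<\delta\sqrt n$. Call observation $i$ a \emph{pivot} for $\theta$ if
\[
|\varphi(0,y_i)|\ge4Kt_0\quad\text{and}\quad|\ip{x_i}{b+\theta}|<t_0.
\]
Suppose that $\mathcal E$ holds, $\theta$ is accurate and $\delta$ is small. At most $4\delta^2n/t_0^2$ indices have $|\ip{x_i}\theta|\ge t_0/2$, so a pivot exists. Also $\|r(\theta)-r(0)\|_2\le K\delta\sqrt n$. Hence there is a nonrandom geometric grid $\mathcal S$ of at most $Cp$ numbers, each of order $n^{-1/2}$, such that
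\begin{equation}\label{eq:grid}
\frac s{1+1/p}\le\frac{\|r(\theta)\|_2}n\le s\qquad\text{for some }s\in\mathcal S.
\end{equation}
By Cauchy--Schwarz, $|\ip{g(\theta)-g^*}\theta|+|\ip{g(\theta)-g^*}e|\le C\delta$ and $\|g(\theta)-g^*\|_2\le C\sqrt p$. Thus, on $\mathcal E$, every $u$ with $\theta(u)$ accurate and $\|\Phi(u)\|_2\le\delta$ belongs to the nonrandom set
\[
\mathcal U=\{u:\ \|\theta(u)\|_2\le\delta,\ \ |\ip{w(u)}{\theta(u)}|+|\ip{w(u)}e|\le C\delta,\ \ \|w(u)\|_2\le C\sqrt p\}.
\]

\begin{lemma}\label{lem:reg}
Almost surely, every zero $u$ of $\Phi$ for which $\theta(u)$ has a pivot is regular.
\end{lemma}

For $0<\eta\le\delta$, define
\[
Z_\eta(u)=\frac{(\det\Phi'(u))_-}{\vol_p(\eta)}\,
\one\{\mathcal E,\ \theta(u)\text{ is accurate},\ \|\Phi(u)\|_2\le\eta\}.
\]

\begin{lemma}\label{lem:dens}
There are constants $\delta_1,c_2>0$ with the following property. If $\delta\le\delta_1$ and $\eta$ is small enough in terms of $(n,p,\delta)$, then at every $u\in\mathcal U$ where $P(u)$ exists,
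\[
\E Z_\eta(u)\le Cn^3p^3\,e^{C\delta n-c_2n/2}\,e^{(3K+1)\tr P(u)}\sum_{s\in\mathcal S}f_s(\Psi(u)).
\]
\end{lemma}

\paragraph{Proof of part (a).}
Suppose that $\mathcal E$ holds, that all stationary points are accurate, and that there are at least two. By Lemma~\ref{lem:reg}, we may assume that all zeros of $\Phi$ are regular. They are then finite in number, and their local degrees sum to one. So some zero $u_0$ has local degree $-1$.

Choose a small ball $D$ around $u_0$ on which $\theta(u)$ is accurate and $\deg(\Phi,D,\zeta)=-1$ for all small $\zeta$. By the area formula, almost every $\zeta$ has only regular preimages. For each such small $\zeta$, some preimage in $D$ has a negative determinant. A second use of the area formula gives $\int_{\mathcal U}Z_\eta(u)\,du\ge1$ for all small $\eta$.

By Fatou's lemma along a sequence $\eta\downarrow0$, Lemma~\ref{lem:dens} and \eqref{eq:mass}, the situation just described has probability at most
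\[
\liminf_{\eta\downarrow0}\int_{\mathcal U}\E Z_\eta(u)\,du\le Cn^3p^4e^{C\delta n-c_2n/2}.
\]
Fix $\delta$ so that $C\delta\le c_2/4$. For $n\ge C\log p$, the bound is at most $Ce^{-cn}$. This proves (a) with $c_0=\delta/2$.

\paragraph{Proof of parts (b) and (c).}
Part (b) follows from (a) and the next lemma.

\begin{lemma}\label{lem:acc}
If $\bs\in\C$ and \eqref{eq:width} holds with a small enough constant, then all stationary points satisfy \eqref{eq:acc} with probability at least $1-Ce^{-cn}$.
\end{lemma}

For the standard program, the first quantity in \eqref{eq:width} is at most $4R\sqrt{K\log p}$. By \eqref{eq:amen}, the second is at most $\lambda\|\bs\|_1$. Decreasing $c$ proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Fix $y$ with $|\varphi(0,y)|\ge4Kt_0$. On $|t|<t_0$ we have
\begin{equation}\label{eq:pivot}
|\varphi(t,y)|\ge3Kt_0,\qquad|\varphi(t,y)+t\varphi'(t,y)|\ge2Kt_0.
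\end{equation}
Consider $T_\theta(x)=\varphi(t,y)x$, where $t=\ip x{b+\theta}$, on the slab $|t|<t_0$. The quantity $\ip{T_\theta(x)}{b+\theta}=t\varphi(t,y)$ determines $t$, so $T_\theta$ is injective. Its Jacobian determinant is $\varphi^{p-1}(\varphi+t\varphi')\ne0$. Its inverse is therefore $C^1$ jointly in $\theta$ and its argument, on an open set.

Fix $i$, and condition on $y_i$ and all other observations. The equation $\Phi(u)=0$ has the form $T_{\theta(u)}(x_i)=G(u)$, where $G$ is Lipschitz and does not involve $x_i$. When $i$ is a pivot, it is equivalent to $x_i=\chi(u)$, where $\chi(u)=T_{\theta(u)}^{-1}(G(u))$ is locally Lipschitz on an open set. At such a zero, if $P(u)$ exists, then $\Phi'(u)=-n^{-1}T_{\theta(u)}'(x_i)\chi'(u)$.

By the area formula, $\chi$ maps the set where $P$ does not exist or $\det\chi'=0$ to a Lebesgue null set. By (F1), the conditional law of $x_i$ has a density. A union over $i$ completes the proof.\qed

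\subsection{Curvature after a rank-one change}

Fix a nonrandom matrix $0\preceq P\preceq I$. Call the observations $(x_i,y_i)_{i<n}$ \emph{$P$-stable} if
\begin{equation}\label{eq:stable}
\frac1n\sum_{i<n}\varphi'(\ip{x_i}b+\xi_i,y_i)\,
\big\{\ip{x_i}v+a\,\varphi(\ip{x_i}b+\xi_i,y_i)\big\}^2
\ge v^TAv+\kappa\|v\|_2^2-\frac\kappa2
\end{equation}
for all $v=P^{1/2}v_0$ with $\|v_0\|_2\le1$, all $a\in\R$, and all $\xi$ with $\|\xi\|_2\le\delta_0\sqrt n$.

\begin{lemma}\label{lem:stable}
There are constants $\delta_0,c_2>0$ such that $P$-stability fails with probability at most $Ce^{\tr P-c_2n}$.
\end{lemma}

\begin{proof}
We may assume $\tr P\le c_2n$. We choose a small constant $\varepsilon$, then $\delta_0$, and then $c_2$.

Let $F$ be spanned by the eigenvectors of $P$ with eigenvalue above $\sqrt{c_2}$, so that $\dim F\le\sqrt{c_2}\,n$. Write $v=v_1+v_2$ with $v_1\in F$ and $v_2\perp F$, and let $P_2$ be the part of $P$ on $F^\perp$. Then $\|v_2\|_2\le c_2^{1/4}$. Gaussian concentration and the Chevet--Gordon bound
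$\E\|XP_2^{1/2}\|_{\rm op}\le\sqrt{\tr P_2}+\sqrt{n\|P_2\|_{\rm op}}$
give $\|Xv_2\|_2\le3c_2^{1/4}\sqrt n$ for all $v$, with probability at least $1-e^{-n/2}$.

Put $q_i=\ip{x_i}v+ar_i^*$ and $m_{v,a}=\E[d_1^*q_1^2]$. We claim that, with probability at least $1-Ce^{-c_2n}$, the bounds
\begin{equation}\label{eq:three}
\begin{gathered}
\frac1n\sum_{i<n}q_i^2\le C(1+a^2),\qquad
\Big|\frac1n\sum_{i<n}d_i^*q_i^2-m_{v,a}\Big|\le\varepsilon(1+a^2),\\
\frac1n\sum_{i\in J}q_i^2\le\varepsilon(1+a^2)
\end{gathered}
\end{equation}
hold for all $(v,a)$ and all $J$ with $|J|\le\delta_0n$.

First replace $v$ by $v_1$. The three expressions are quadratic forms in $(v_1,a)$, so it suffices to treat a $1/4$-net of the unit sphere of $F\times\R$. Such a net has at most $9^{\sqrt{c_2}n+1}$ points, and at each of them $\|q_i\|_{\psi_2}\le C$. Bernstein's inequality handles the first two bounds. For the third,
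\[
\Prob\Big\{\sum_{i\in J}q_i^2>\varepsilon n/4\Big\}\le2^{|J|}e^{-c\varepsilon n},
\]
and there are at most $\exp\{\delta_0n(1+\log(1/\delta_0))\}$ sets $J$. Restoring $v_2$ changes each expression by at most $Cc_2^{1/4}(1+a^2)$. This proves the claim.

Given $\xi$, let $J=\{i:|\xi_i|>\sqrt{\delta_0}\}$, so that $|J|\le\delta_0n$. Drop these nonnegative terms from \eqref{eq:stable}. In the remaining terms, $\varphi$ and $\varphi'$ differ from $r_i^*$ and $d_i^*$ by at most $K\sqrt{\delta_0}$. By \eqref{eq:three}, the left side of \eqref{eq:stable} is at least
\[
m_{v,a}-(2\varepsilon+C\sqrt{\delta_0})(1+a^2).
\]
By (F2), $m_{v,a}\ge ca^2-K$. The last display is therefore at least $(1-\varepsilon')m_{v,a}-\varepsilon'$, where $\varepsilon'=C(\varepsilon+\sqrt{\delta_0})$. Now apply (F3), use $v^TAv+\kappa\|v\|_2^2\le K+1$, and arrange that $\varepsilon'(K+2)\le\kappa/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dens}}

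Fix $u\in\mathcal U$, and write $\theta,w,P$ for the corresponding nonrandom quantities and $r=r(\theta)$. We take $\delta\le\delta_0$. For any matrix $\widetilde X$ with rows $\widetilde x_i^T$, set
\[
Y(\widetilde X,y)=\exp\Big(\frac Kn\sum_{i<n}\widetilde x_i^TP\widetilde x_i\Big)\,
\one\{(\widetilde x_i,y_i)_{i<n}\text{ is not $P$-stable}\}.
\]
This function ignores the last observation. For $n\ge8K$, the square of the exponential factor at $\widetilde X=X$ has mean at most $\prod_j(1-4K\pi_j/n)^{-n/2}\le e^{4K\tr P}$. Cauchy--Schwarz and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:EY}
\E Y(X,y)\le Ce^{(2K+1)\tr P-c_2n/2}.
\end{equation}

\paragraph{Step 1: A pointwise bound on the determinant.}
Suppose that $\mathcal E$ holds and $\theta$ is accurate. We show that, for every vector $z\perp e$,
\begin{equation}\label{eq:detY}
(\det\Phi'(u))_-\le Cp^2e^{K\tr P}\,Y(\widetilde X,y),\qquad\widetilde X=X-rz^T.
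\end{equation}
We have $\ip{\widetilde x_i}b=\ip{x_i}b$ and $\ip{x_i}v=\ip{\widetilde x_i}v+r_i\ip zv$. If $(\widetilde x_i,y_i)_{i<n}$ is $P$-stable, apply \eqref{eq:stable} with $\xi_i=\ip{x_i}\theta$ and $a=\ip zv$. Its left side is then at most $v^THv$. For a unit vector $v_0$ and $v=P^{1/2}v_0$, the matrix in \eqref{eq:B} satisfies
\[
v_0^TBv_0\ge1-\|v\|_2^2+\kappa\|v\|_2^2-\kappa/2\ge\kappa/2.
\]
So the left side of \eqref{eq:detY} vanishes in this case.

In all cases, $-B'\preceq B\preceq B'$ for $B'=I+KP+\frac KnP^{1/2}X^TXP^{1/2}$, whence $|\det B|\le\det B'$. Let $\Pi$ project $\R^n$ onto the span of $r$ and the last coordinate vector. Then $X^T\Pi X$ has rank at most two and norm at most $9(n+p)$, while
\[
X^T(I-\Pi)X\preceq\sum_{i<n}\widetilde x_i\widetilde x_i^T.
\]
For positive semidefinite matrices, $\det(I+B_1+B_2)\le\det(I+B_1)e^{\tr B_2}$. This proves \eqref{eq:detY}.

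\paragraph{Step 2: The directions orthogonal to $e$ and $\theta$.}
Choose a unit vector $e'\perp e$ such that $\theta\in\operatorname{span}(e,e')$. In coordinates adapted to this plane, write
\[
X=(U,V,N),\qquad\theta=(\theta_1,\theta_2,0),\qquad w=(w_1,w_2,w_\perp),\qquad g^*=(g_1^*,0,0).
\]
By (F1), $V\in\R^n$ and $N\in\R^{n\times(p-2)}$ are standard Gaussian, independent of each other and of $(U,y)$. The vector $r$ is a function of $(U,V,y)$.

For $s\in\mathcal S$ and $i\le n$, let $\mathcal A_{s,i}$ be the event that \eqref{eq:grid} holds at $s$, that $i$ is a pivot, and that
\begin{equation}\label{eq:plane}
\big\|\big(U^Tr/n-g_1^*-w_1,\ V^Tr/n-w_2\big)\big\|_2\le\eta.
\end{equation}
This event depends only on $(U,V,y)$. If $Z_\eta(u)\ne0$, then some $\mathcal A_{s,i}$ holds and $\|N^Tr/n-w_\perp\|_2\le\eta$. We sum over $s$. By exchangeability, we may take $i=n$ at the cost of a factor $n$.

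Let $G\sim N(0,I_{p-2})$ be independent of the data. On $\mathcal A_{s,n}$, define
\[
\widetilde N=N+\frac r{\|r\|_2}\Big(G-\frac{N^Tr}{\|r\|_2}\Big)^T,\qquad
\widetilde V=V-\vartheta r,\qquad\vartheta=\frac{w_2}{ns^2}.
\]
The matrix $\widetilde X=(U,\widetilde V,\widetilde N)$ has the form required in \eqref{eq:detY}. Given $(U,V,y)$, the matrix $\widetilde N$ is standard Gaussian and independent of $N^Tr/n$, whose law is $N(0,\|r\|_2^2I/n^2)$. By \eqref{eq:grid}, the density of this law is at most $3f_s^\perp$, where $f_s^\perp$ is the $N(0,s^2I_{p-2})$ density.

Let $\overline Y(U,\widetilde V,y)$ be the average of $Y(\widetilde X,y)$ over $\widetilde N$. Since $\|w\|_2\le C\sqrt p$, for $\eta$ small uniformly over $\mathcal U$ we obtain
\begin{equation}\label{eq:step2}
\E Z_\eta(u)\le Cnp^2e^{K\tr P}\,\frac{\vol_{p-2}(\eta)}{\vol_p(\eta)}
\sum_{s\in\mathcal S}f_s^\perp(w_\perp)\,\E\big[\one_{\mathcal A_{s,n}}\overline Y(U,\widetilde V,y)\big].
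\end{equation}
The ratio of volumes equals $p/(2\pi\eta^2)$.

\paragraph{Step 3: The remaining two directions.}
On $\mathcal A_{s,n}$ we have $|V^Tr-nw_2|\le n\eta$ and $\|r\|_2\le ns$. For $\eta$ small uniformly over $\mathcal U$, it follows that
\[
\|V\|_2^2=\|\widetilde V\|_2^2+2\vartheta V^Tr-\vartheta^2\|r\|_2^2
\ge\|\widetilde V\|_2^2+\frac{w_2^2}{s^2}-1.
\]
Write $\phi$ for the standard normal density on $\R$. In the last expectation of \eqref{eq:step2}, we may thus bound the density $\prod_i\phi(V_i)$ by $Ce^{-w_2^2/(2s^2)}\prod_i\phi(\widetilde V_i)$.

First integrate over $(U_n,V_n)$, holding $y_n$ and the other observations fixed. The factor $\overline Y$ is constant in this integral. The conditional density of $U_n$ and the factor $\phi(\widetilde V_n)$ are bounded. Condition \eqref{eq:plane} confines $r_n\cdot(U_n,V_n)$ to a fixed disc of radius $n\eta$. On the pivot slab, the map $(U_n,V_n)\mapsto r_n\cdot(U_n,V_n)$ is the planar version of $T_\theta$. By \eqref{eq:pivot}, it is injective, with absolute Jacobian at least $6K^2t_0^2$. This integral therefore contributes at most $Cn^2\eta^2$.

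Next, for each $i<n$, change variables from $V_i$ to $\widetilde V_i$, holding $(U_i,y_i)$ fixed. The derivative is $1-\vartheta\theta_2\varphi'$. Since $u\in\mathcal U$ and $ns^2\ge c$,
\[
|\vartheta\theta_2|=\frac{|\ip w\theta-w_1\theta_1|}{ns^2}\le C\delta.
\]
For small $\delta$, each change of variables is a bijection of $\R$, and together they cost at most $e^{C\delta n}$. Afterwards, $(U_i,\widetilde V_i,y_i)_{i<n}$ is integrated against the original law of the data. Hence
\begin{equation}\label{eq:step3}
\E\big[\one_{\mathcal A_{s,n}}\overline Y(U,\widetilde V,y)\big]
\le Cn^2\eta^2e^{C\delta n}e^{-w_2^2/(2s^2)}\,\E Y(X,y).
\end{equation}

\paragraph{Step 4: Comparison with $\Psi$.}
On $\mathcal U$ we have $w_1^2\le C\delta$ and
\[
\|\Psi(u)\|_2^2=\|w\|_2^2-2\Lambda\ip w\theta+\Lambda^2\|\theta\|_2^2\le\|w\|_2^2+C\delta.
\]
Since $s^2$ is of order $1/n$,
\[
f_s^\perp(w_\perp)e^{-w_2^2/(2s^2)}=2\pi s^2e^{w_1^2/(2s^2)}f_s(w)\le Ce^{C\delta n}f_s(\Psi(u)).
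\]
Combining this with \eqref{eq:EY}, \eqref{eq:step2} and \eqref{eq:step3} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:acc}}

Regard $\Ln$ as a function of $\theta$. Put $\varrho=c_0/3$ and $\mathcal T=\{\theta\in\operatorname{dom}h:\|\theta\|_2\le\varrho\}$. Fix a small constant $\varepsilon$, and take the constant in \eqref{eq:width} small in terms of $(\varepsilon,\varrho)$. Each probabilistic bound below fails with probability at most $Ce^{-cn}$.

The matrix deviation inequality \cite{LMPV17} states that, with probability at least $1-2e^{-t^2}$,
\[
\sup_{\mathcal T}\big|\|X\theta\|_2-\sqrt n\|\theta\|_2\big|\le C\Big(\E\sup_{\mathcal T}|\ip x\theta|+\varrho t\Big).
\]
We may thus assume that the left side is at most $\varepsilon\varrho\sqrt n$. By Bernstein's inequality, $|\ip{g(0)-g^*}e|\le\varepsilon\varrho$ and $\|r(0)\|_2\le C\sqrt n$. Given $(Xe,y)$, the component of $g(0)$ orthogonal to $e$ is an isotropic Gaussian vector on $e^\perp$ with scale $\|r(0)\|_2/n$. Gaussian concentration and \eqref{eq:width} therefore give
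\begin{equation}\label{eq:score}
\sup_{\mathcal T}|\ip{\nabla\Ln(0)}\theta|\le2\varepsilon\varrho^2.
\end{equation}

We claim that, for a constant $c_3>0$ independent of $\varepsilon$,
\begin{equation}\label{eq:sphere}
\ip{\nabla\Ln(\theta)-\nabla\Ln(0)}\theta\ge c_3\varrho^2\qquad(\theta\in\mathcal T,\ \|\theta\|_2=\varrho).
\end{equation}
In model (L), \eqref{eq:curv} implies $\Sigma_w\preceq(1-\kappa)\Sigma$. The left side is then at least $\{(1-\varepsilon)^2-1+\kappa\}\varrho^2$. In model (G), it is at least
\[
\min_{|t|\le2K+1}\psi''(t)\cdot\frac1n\sum_i\one\{|\ip{x_i}b|\le2K\}\min\{\ip{x_i}\theta^2,\varrho^2\}.
\]
The average has mean at least $\varrho^2/4$. Its summands are bounded by $\varrho^2$ and are $2\varrho$-Lipschitz in $\ip{x_i}\theta$. Symmetrization, contraction, \eqref{eq:width} and the bounded differences inequality bound its uniform deviation by $\varrho^2/8$. This proves \eqref{eq:sphere}.

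Let $\widetilde\theta$ be stationary with $\|\widetilde\theta\|_2\ge\varrho$. Then $\varrho\widetilde\theta/\|\widetilde\theta\|_2\in\mathcal T$, and the loss is convex along this ray. Convexity is automatic in (G), and follows from \eqref{eq:sphere} in (L), where the loss is quadratic. For $\varepsilon\le c_3/4$, \eqref{eq:score} and \eqref{eq:sphere} give $\ip{\nabla\Ln(\widetilde\theta)}{\widetilde\theta}\ge c_3\varrho^2/2$. Stationarity bounds the same quantity by $\rho'(\bt;\bs-\bt)$, contradicting \eqref{eq:width}. So $\|\widetilde\theta\|_2<\varrho$, and then $\|X\widetilde\theta\|_2\le2\varrho\sqrt n$.\qed

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

The bounds on $R$ imply $m>12k$. For a stationary point $\bt$, there is a subgradient $z$ of $\rho$ at $\bt$ with
\begin{equation}\label{eq:vi}
\ip{\nabla\Ln(\bt)+z}{\beta-\bt}\ge0\qquad(\beta\in\C).
\end{equation}
Here $z_j=\rho_\lambda'(\bt_j)$ if $\bt_j\ne0$, and $\|z\|_\infty\le\lambda$. On a nonzero coordinate, the multiplier of the $\ell_1$-constraint acts with the same sign as the penalty. Hence
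\begin{equation}\label{eq:kkt}
|\nabla_j\Ln(\bt)|\ge\lambda-\mu|\bt_j|\qquad\text{if }\bt_j\ne0.
\end{equation}

\subsection{Localization}

This step follows \cite{LW15}. Put $\Delta=\bt-\bs$. If $\|\Delta\|_2>1$, then \eqref{eq:rsc} and \eqref{eq:vi} give
\[
\alpha_2<2R\big(3\lambda/2+\tau_2\sqrt{\log p/n}\big)\le7\alpha_2/8,
\]
which is impossible. So the first RSC inequality applies. With \eqref{eq:amen}, it gives
\[
\ab\|\Delta\|_2^2-\tau\|\Delta\|_1^2+\frac\lambda2\|\Delta_{S^c}\|_1\le\frac{3\lambda}2\sqrt k\|\Delta\|_2.
\]
Now use $\|\Delta\|_1^2\le3k\|\Delta\|_2^2+\frac32R\|\Delta_{S^c}\|_1$, together with $3k\tau\le\ab/2$ and $R\tau\le\lambda/4$. We obtain
\begin{equation}\label{eq:loc}
\|\Delta\|_2\le\frac{3\lambda\sqrt k}{\ab}\le\frac12,\qquad\|\Delta\|_1\le13\sqrt k\|\Delta\|_2.
\end{equation}
The same argument applies to $\bh$ in the restricted program. In particular, $\|\bh\|_1\le\|\bs\|_1+3k\lambda/\ab<R$. The first RSC inequality now applies to any two of the points considered.

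\subsection{Proof of part (a)}

Put $D=\bt-\bh$. For $j\in S$, the number $-\nabla_j\Ln(\bh)$ is a subgradient of $\rho_\lambda$ at $\bh_j$. Use weak convexity on $S$ and \eqref{eq:amen} on $S^c$. Then \eqref{eq:vi} gives
\begin{align*}
0&\ge\ab\|D\|_2^2-\tau\|D\|_1^2+\lambda\sum_{j\notin S}(1-|\zh_j|)|D_j|\\
&\ge\ab\|D\|_2^2-\tau\|D\|_1^2+\lambda\delta\|D_{S^c}\|_1-\lambda V_\delta\|D\|_2.
\end{align*}
Since $\|D\|_1^2\le2k\|D\|_2^2+2R\|D_{S^c}\|_1$, it follows that
\[
\tau\|D\|_1^2\le\frac\ab2\|D\|_2^2+\frac{\lambda\delta}2\|D_{S^c}\|_1\le\lambda V_\delta\|D\|_2.
\]
Thus $\|D\|_2\le2\lambda V_\delta/\ab$ and $\|D\|_\star\le4\lambda V_\delta/\ab$.

\subsection{Proof of part (b)}

Let $J\subseteq\supp(\bt)\setminus S$ with $|J|\le m$. A sign vector $v$ supported on $J$ has $\|v\|_\star\le2\sqrt{|J|}$, and \eqref{eq:loc} gives $\|\Delta\|_\star\le5\|\Delta\|_2$. Sum \eqref{eq:kkt} over $J$, and apply \eqref{eq:rsm} to $(\bt,\bs)$:
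\[
\frac\lambda2|J|\le(\mu+10M)\sqrt{|J|}\,\|\Delta\|_2,\qquad\text{so}\qquad|J|\le(66M/\ab)^2k.
\]
The sample size condition says that $m\ge10^4(M/\ab)^2k$. The bound on $|J|$ is less than $\lfloor m\rfloor$, so it holds for the whole of $\supp(\bt)\setminus S$. The difference $D'$ of two stationary points therefore has fewer than $m$ nonzero entries. Adding their inequalities \eqref{eq:vi} gives $\ab\|D'\|_2^2\le\tau\|D'\|_1^2$, which forces $D'=0$.

Now take $J=\supp(\bt)\setminus S$. Sum \eqref{eq:kkt} again, and apply \eqref{eq:rsm} to $(\bt,\bh)$:
\[
\lambda\delta|J|\le\sqrt{|J|}\,\big(\lambda V_\delta+\mu\|D\|_2+2M\|D\|_\star\big)
\le\frac{11M\lambda V_\delta}{\ab}\sqrt{|J|}.
\]
This is the bound on false positives. Finally, the interior point $\bh$ is stationary exactly when $\|\zh_{S^c}\|_\infty\le1$.\qed

\section{Proofs of the remaining results in Section~\ref{sec:main}}\label{app:rest}

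\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) For large $q$, let $p=2q+1$ and $n=\lfloor2q\log p\rfloor\ge p$. Put
\[
u=\frac{(0,\one_q,-\one_q)}{\sqrt{2q}},\qquad a=(1,3\cdot\one_{2q}),\qquad\Gamma=I-uu^T+aa^T.
\]
Choose $X$ with $X^TX/n=\Gamma$; note that $\Gamma_{jj}\le10$. Take $0<\lambda\le1/12$, $R=7\lambda$, $\bs=(\lambda/2,0,\dots,0)$ and $y=X\bs$. We have
\[
v^T\Gamma v\ge\big(\|v\|_2^2-\|v\|_1^2/(2q)\big)_+.
\]
This implies both parts of \eqref{eq:rsc}, and \eqref{eq:tune} holds for large $q$.

Suppose that the stationary point is unique. It is then the global minimizer. The program is invariant under permutations within the two blocks of size $q$ and under their exchange. The minimizer therefore has the form $(\beta_1,t\one_{2q})$, with $|t|\le R/(2q)<2\lambda$.

If $t\ne0$, a small step $su$ preserves the loss and the $\ell_1$-norm, and lowers the penalty by $s^2/4$. This contradicts minimality. If $t=0$, then $\beta_1$ minimizes the strictly convex function $(\beta_1-\lambda/2)^2+\rho_\lambda(\beta_1)$, so $\beta_1=0$. But $|\nabla_j\Ln(0)|=3\lambda/2$ for $j>1$, so zero is not stationary.

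(b) Let $\bs=(b,0,\dots,0)$ with $\lambda/\mu<b<\lambda$. By Bernstein's inequality, the following limits hold in probability:
\[
\|\nabla\Ln(0)\|_\infty\to b,\qquad\bo_1\to b,\qquad\|\nabla\Ln(\bo)\|_\infty\to0.
\]
So $0$ and $\bo$ are distinct stationary points with probability tending to one.

(c) In this range of $(n,p)$, with probability tending to one, the set $\{X\beta:\|\beta\|_1\le1\}$ contains the Euclidean ball of radius $c\sqrt{\log p}$ about the origin \cite{LPRT05}. Also $\|y\|_2\le C\sqrt n$ with probability tending to one. Hence $X\beta=y$ has a solution in the interior of $\C$. Since $X$ has a nontrivial kernel, there are infinitely many minimizers.\qed

\subsection{Proof of Corollary~\ref{cor:ols}}

The assumption on $\mu$ gives \eqref{eq:curv}. By Theorem~\ref{thm:main}(c), it suffices to study $\bo$.

Let $r=y-X\bo$. This vector is orthogonal to the columns of $X_S$, and $\|r\|_2\le(1+\eta)\sigma\sqrt n$ except with probability $e^{-c\eta^2n}$. Given $(X_S,\epsilon)$, each $\nabla_j\Ln(\bo)$ with $j\notin S$ is centered Gaussian with variance at most $\nu\|r\|_2^2/n^2$. Thus $\|\nabla\Ln(\bo)\|_\infty\le\lambda$, except with further probability $e^{-t}$.

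Given $X_S$, the error $\bo_j-\bs_j$ is centered Gaussian with variance $\sigma^2[(X_S^TX_S)^{-1}]_{jj}$. This variance is distributed as $\sigma^2[(\Sigma_{SS})^{-1}]_{jj}/\chi^2_{n-k+1}$. A union bound gives the stated $\ell_\infty$-bound, except with probability $e^{-t}+ke^{-c\eta^2n}$.

On these events, $\bo$ has the signs of $\bs$, satisfies $|\bo_j|\ge\gamma\lambda$ on $S$, and has $\|\bo\|_1\le2\|\bs\|_1\le R$. The loss and the penalty both have zero derivative on $S$, and $|\nabla_j\Ln(\bo)|\le\lambda$ off $S$. So $\bo$ is stationary.\qed

\end{document}
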